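# An Elementary Proof of Near-Optimal Label Complexity for Active Huber Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that Huber regression on a known $n\times d$ design of rank $r$ can be solved to relative error $\varepsilon$ from $\widetilde O(r/\varepsilon^2)$ nonadaptively chosen labels. The earlier proof [12] uses generic chaining and a multiscale covering theorem. Ours uses no covering numbers, concentration inequalities, or sparsification results. A weight-halving loop produces the sampling distribution, and one second-moment calculation analyzes stochastic mirror descent under it. The resulting bound, $O(r\log^4(2n)+r\varepsilon^{-2}\log^3(2n))$, is smaller than the earlier one by at least a logarithmic factor. We also prove the matching adaptive lower bound $\Omega(\min\{n,r/\varepsilon^2\})$ from uniformly random labels, without information theory.

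## 1 Introduction

In active regression the design matrix $A$ is known, but each entry of the response vector $b$ must be paid for. The task is to fit all of $b$ almost optimally after reading a small part of it. Nothing is assumed about $b$, so the unread entries may contain arbitrarily large outliers.

A number of labels nearly linear in $r=\operatorname{rank}(A)$ suffices for squared loss [4] and for absolute loss [3, 14]. For the Huber loss, Musco, Musco, Woodruff, and Yasuda obtained the rank exponent $4-2\sqrt2$ [11]. The paper *Near-Optimal Label Complexity for Active Huber Regression* [12] lowered the exponent to one. It proved the nonadaptive bound

$$\min\Big\{n,\;Cr\Big(\log^6(2n)+\frac{\log^4(2n)}{\varepsilon^2}\Big)\Big\}, \tag{1.1}$$

together with an adaptive lower bound of $\Omega(\min\{n,r/\varepsilon^2\})$ for $\varepsilon\le1/800$.

The proof of (1.1) shows that a sampled objective has accurate increments on an entire Huber ball. It imports the covering theorem of Jambulapati, Lee, Liu, and Sidford [9] and supplements it with Lewis weights at very small and very large radii. It then applies symmetrization and generic chaining twice, builds a pilot from an all-scale embedding, and localizes the sampled minimizer.

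**Our results.** We reprove both bounds of [12], with fewer logarithms in the upper bound and a wider range of $\varepsilon$ in the lower bound. No result from the literature is needed beyond textbook facts such as the Cauchy–Schwarz, Hölder, Jensen, and Markov inequalities.

The upper bound becomes simpler because each label is used in a gradient step at a point that does not depend on that draw. No estimate has to hold uniformly over a set, and it is enough to bound the variance of one step. Lemma 3.1 supplies this bound. It writes each row of $A$ as a combination of rows, so that the squared coefficients have small row sums *and* small column sums.

For the lower bound, the labels are fair coins in $r$ blocks of length $N$. The optimum gains about $\sqrt N$ in each block by following the majority. An algorithm that reads $q$ labels of a block gains only about $\sqrt q$ there.

Mirror descent, its hyperbolic potential, and the idea of lowering row weights to control leverage are all known. Section 5 gives their sources and says what is added here.

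**Organization.** Section 2 states the theorems. Sections 3 and 4 prove the upper and lower bounds. Section 5 discusses earlier work and the scope of the argument.

## 2 Problem, model, and main results

Let $A\in\mathbb R^{n\times d}$ have rows $a_i^{\mathsf T}$. For $t\in\mathbb R$ and $v\in\mathbb R^n$, put

$$H(t):=\begin{cases}t^2/2,&|t|\le1,\\ |t|-1/2,&|t|>1,\end{cases}\qquad \Phi(v):=\sum_{i=1}^nH(v_i).$$

The objective is $F_b(x):=\Phi(Ax-b)$. Its minimum $F_*$ is attained because $\Phi$ is coercive. An output $\widehat x$ is *successful* if

$$F_b(\widehat x)^{1/2}\le(1+\varepsilon)F_*^{1/2}. \tag{2.1}$$

The model is that of [12]. Computation on $A$ and on the labels already read is exact and free. The cost $Q$ is the number of distinct entries of $b$ that are read, with $Q=\infty$ if the algorithm never returns. An algorithm is *nonadaptive* if it chooses all its queries from $A$, $\varepsilon$, and its random seed alone. Below, $C$ and $c$ are positive absolute constants.

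**Theorem 2.1 (Nonadaptive upper bound).** *Let $A$ have rank $r$, and let $0<\varepsilon<1/2$. There is a nonadaptive randomized algorithm that always reads at most*

$$\min\Big\{n,\;Cr\Big(\log^4(2n)+\frac{\log^3(2n)}{\varepsilon^2}\Big)\Big\} \tag{2.2}$$

*labels and, for each $b\in\mathbb R^n$, satisfies (2.1) with probability at least $0.99$.*

Since $\log(2n)\ge\log 2$, this implies (1.1).

**Theorem 2.2 (Adaptive lower bound).** *Let $1\le r\le\min\{n,d\}$ and $0<\varepsilon\le1/100$. Some $A\in\mathbb R^{n\times d}$ of rank $r$ has the following property. If a randomized algorithm, adaptive or not, satisfies (2.1) with probability at least $0.99$ for each $b$, then*

$$\sup_b\mathbb E\,Q(A,b)\ge c\min\{n,r/\varepsilon^2\}.$$

The two theorems together give the minimax rate.

**Corollary 2.3 (Minimax label complexity).** *For $1\le r\le\min\{n,d\}$ and $0<\varepsilon\le1/100$, the optimal worst-case expected number of labels over rank-$r$ designs lies between $c\min\{n,r/\varepsilon^2\}$ and (2.2).*

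**Proof mechanism.** Interpolating $r$ well-chosen labels gives loss at most $n^2F_*$. From any point of loss $R$, one round of mirror descent reaches expected loss $F_*+\delta R$ using $O(r\delta^{-2}\log^3(2n))$ labels. We run $O(\log(2n))$ rounds with $\delta=1/2$ and one more with $\delta$ of order $\varepsilon$.

## 3 The nonadaptive upper bound

If $r=0$, every $x$ is optimal. Otherwise keep $r$ linearly independent columns of $A$ and set the other coordinates of $x$ to zero. This preserves the column space $Y\subseteq\mathbb R^n$, so we may assume that $A\in\mathbb R^{n\times r}$ has full column rank. Throughout this section,

$$L:=\lceil\log_2(2n)\rceil,\qquad K:=4rL^2,\qquad \Lambda:=\log(9n^2).$$

### 3.1 Huber inequalities and design-only probabilities

The function $H$ is even and convex. Checking its two pieces gives

$$|H'(t)|\le1,\qquad H'(t)^2\le2H(t),\qquad |t|\le H(t)+\tfrac12,\qquad \min\{t^2,|t|\}\le2H(t). \tag{3.1}$$

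Also $H(kt)\le k^2H(t)$ for $k\ge1$, since $H(t)/t^2$ is nonincreasing in $|t|$. By convexity,

$$H(t_1+\dots+t_k)\le k\big(H(t_1)+\dots+H(t_k)\big). \tag{3.2}$$

The following lemma defines the sampling distribution $p$. The matrix $P$ is used only in the analysis.

**Lemma 3.1 (Balanced representation of the rows).** *One can compute from $A$ a probability vector $p$ with positive entries and a matrix $P\in\mathbb R^{n\times n}$ such that $PA=A$ and*

$$\max_{i,k}\frac{|P_{ik}|}{p_i}\le K,\qquad \max_i\sum_k\frac{P_{ik}^2}{p_i}\le K,\qquad \max_k\sum_i\frac{P_{ik}^2}{p_i}\le K. \tag{3.3}$$

*Proof.* For weights $w\in(0,1]^n$, let $M:=\sum_kw_ka_ka_k^{\mathsf T}$ and $q_{ik}:=a_i^{\mathsf T}M^{-1}a_k$. The definition of $M$ and Cauchy–Schwarz give

$$\sum_kw_kq_{kk}=r,\qquad \sum_iw_iq_{ik}^2=q_{kk},\qquad q_{ik}^2\le q_{ii}q_{kk}. \tag{3.4}$$

The term $i=k$ of the second identity shows that $w_kq_{kk}\le1$. Lowering a weight lowers $M$ in the semidefinite order, so it cannot decrease any $q_{kk}$.

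Start with all weights equal to one. Run phases $j=0,\dots,L-1$ in order, without resetting the weights. Phase $j$ is the loop

> while some $k$ has $w_k^2q_{kk}>2^{-j}$, halve $w_k$ and recompute $q$.

Only weights exceeding $2^{-j}$ can be halved in phase $j$. Hence every phase ends, and phase $0$ changes nothing.

Suppose $w_k<1$ at the end of phase $j$. Just before its last halving we had $w_k^2q_{kk}>2^{-j}$, so now $w_k^2q_{kk}>2^{-j-2}$. Since $w_k\le1/2$, this gives $w_kq_{kk}>2^{-j-1}$. By (3.4), there are at most $2^{j+1}r$ such indices $k$.

Let the *level* $\ell(i)$ be the last phase at whose end $w_i=1$. At most $2^{j+2}r$ rows have level $j$. For $j<L-1$ this is the preceding count for phase $j+1$, and for $j=L-1$ it follows from $n\le2^{L-1}$. Thus $T:=\sum_i2^{-\ell(i)}\le4rL$. Define

$$p_i:=2^{-\ell(i)}/T,\qquad P_{ik}:=w_kq_{ik},$$

where $w$ and $q$ are taken at the end of phase $\ell(i)$. Then $\sum_kP_{ik}a_k^{\mathsf T}=a_i^{\mathsf T}M^{-1}M=a_i^{\mathsf T}$, so $PA=A$.

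At the end of phase $j$, every $k$ has $w_k^2q_{kk}\le2^{-j}$. A row $i$ of level $j$ has $w_i=1$, and hence $q_{ii}\le2^{-j}$. For such a row, (3.4) gives

$$|P_{ik}|\le\sqrt{q_{ii}\,w_k^2q_{kk}}\le2^{-j}=Tp_i,\qquad \sum_kP_{ik}^2\le\sum_kw_kq_{ik}^2=q_{ii}\le Tp_i.$$

For a fixed column $k$, the rows of level $j$ contribute

$$\sum_{i:\,\ell(i)=j}\frac{P_{ik}^2}{p_i}\le T2^jw_k^2\sum_iw_iq_{ik}^2=T2^jw_k^2q_{kk}\le T.$$

Summing over the $L$ levels and using $TL\le K$ proves (3.3). □

### 3.2 One round of mirror descent

Fix a residual vector $z\in\mathbb R^n$ whose entries can be queried, and write $f(y):=\Phi(y-z)$. Let $y_*$ minimize $f$ on $Y$. By (3.2),

$$\Phi(y)\le2f(y)+2f(0). \tag{3.5}$$

The descent needs a crude upper bound on the size of $y_*$, and a polynomial factor of slack is harmless. The next lemma shows that sampled residuals provide one.

**Lemma 3.2 (A distant optimum is visible).** *Let $s:=\|y_*\|_1$ and $B:=\{i:1+H(z_i)\ge s/(4n)\}$. Then $\sum_{i\in B}p_i\ge1/(4K)$.*

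*Proof.* If $s=0$, then $B$ contains every index. Assume $s>0$ and write $y=y_*$. For $i\in B$, the Lipschitz bound gives $H(y_i-z_i)-H(z_i)\ge-|y_i|$. For $i\notin B$, two uses of $|t|\le H(t)+\frac12$ give

$$H(y_i-z_i)-H(z_i)\ge|y_i|-1-2H(z_i)\ge|y_i|-\frac{s}{2n}.$$

Summing over $i$ yields $0\ge f(y)-f(0)\ge s/2-2\sum_{i\in B}|y_i|$. Since $y=Py$, the first bound in (3.3) gives $|y_i|\le Kp_is$. Hence $s/4\le Ks\sum_{i\in B}p_i$. □

**One round with accuracy $\delta\in(0,1]$.** Set $\gamma:=\delta/25$, $\eta:=\gamma/K$, and $m:=\lceil K\Lambda/\gamma^2\rceil$.

1. Draw $i_1,\dots,i_{2m}$ independently from $p$, and read these entries of $z$.

2. Use the last $m$ draws to set a scale and a potential on $\mathbb R^n$:
$$\sigma:=1+\frac1n\max_{m<t\le2m}H(z_{i_t}),\qquad \Psi(\theta):=\sigma\sum_{k=1}^n(\cosh\theta_k-1).$$

3. Start from $\theta^1:=0$. For $t=1,\dots,m$, put $y^t:=\nabla\Psi(\theta^t)$ and $i:=i_t$. Let $\theta^{t+1}$ minimize $\Psi$ on the affine space
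$$\theta^t-\eta\,\frac{H'(y^t_i-z_i)}{p_i}\,e_i+Y^\perp. \tag{3.6}$$

4. Return $\bar y:=\frac1m\sum_{t=1}^my^t$.

The minimizer in step 3 exists and is unique because $\Psi$ is coercive and strictly convex. At that minimizer $\nabla\Psi$ is orthogonal to $Y^\perp$. Since also $y^1=0$, every $y^t$ lies in $Y$, and so does $\bar y$. All random variables in the round take finitely many values.

**Lemma 3.3 (Progress in one round).** *For every $z\in\mathbb R^n$,*

$$\mathbb Ef(\bar y)\le f(y_*)+\delta f(0).$$

*Proof.* Define a comparison point $u:=y_*$ if $\|y_*\|_1\le4n^2\sigma$, and $u:=0$ otherwise. The first case holds whenever one of the last $m$ draws lies in the set $B$ of Lemma 3.2. The second case therefore has probability at most $e^{-m/(4K)}\le4K/m\le\gamma$, so

$$\mathbb Ef(u)\le f(y_*)+\gamma f(0). \tag{3.7}$$

Now condition on the last $m$ draws, which fixes $\sigma$ and $u$. In both cases $u\in Y$, $f(u)\le f(0)$, and $\|u\|_\infty\le4n^2\sigma$. We track

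$$V(\theta):=\Psi(\theta)-\langle\theta,u\rangle,\qquad V(\theta^1)=0.$$

*A lower bound on $V$.* The minimum of $V$ is attained at $\theta_k=\operatorname{arsinh}(u_k/\sigma)$. There $|\theta_k|\le\min\{|u_k|,\Lambda\}$, because $\sigma\ge1$ and $\operatorname{arsinh}(4n^2)\le\Lambda$. Using $\Psi\ge0$, (3.1), and (3.5), we get

$$\min V\ge-\sum_k\min\{u_k^2,\Lambda|u_k|\}\ge-2\Lambda\Phi(u)\ge-8\Lambda f(0). \tag{3.8}$$

*The change in one step.* Condition also on $i_1,\dots,i_{t-1}$. Write $\theta=\theta^t$, $y=y^t$, $g=\nabla f(y)$, and $i=i_t$, and define $\Delta\in\mathbb R^n$ by

$$\Delta_k:=-\eta\,g_iP_{ik}/p_i.$$

Since $PA=A$, we have $e_i-P^{\mathsf T}e_i\in Y^\perp$. Thus $\theta+\Delta$ lies in the affine space (3.6). The function $\langle\cdot,u\rangle$ is constant on that space, so $\theta^{t+1}$ also minimizes $V$ there.

By (3.3), $|\Delta_k|\le\eta K\le1$. The inequality $e^s\le1+s+s^2$ for $|s|\le1$ implies $\cosh(a+s)\le\cosh a+s\sinh a+s^2\cosh a$. Therefore

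$$V(\theta^{t+1})\le V(\theta+\Delta)\le V(\theta)+\langle\Delta,y-u\rangle+\sum_k\sigma\cosh(\theta_k)\,\Delta_k^2. \tag{3.9}$$

For the linear term, $P(y-u)=y-u$ and convexity of $f$ give

$$\mathbb E\langle\Delta,y-u\rangle=-\eta\langle g,y-u\rangle\le-\eta\big(f(y)-f(u)\big). \tag{3.10}$$

For the quadratic term, we split the coefficients into a constant part and a summable part. Since $y_k=\sigma\sinh\theta_k$,

$$\sigma\cosh\theta_k\le\sigma+|y_k|\le\tfrac32+c_k,\qquad c_k:=\sigma-1+H(y_k)\ge0.$$

The choice of $\sigma$ ensures $n(\sigma-1)\le f(0)$, so (3.5) gives $\sum_kc_k\le2f(y)+3f(0)$. By (3.1), $g_i^2\le1$ and $\sum_ig_i^2\le2f(y)$. Apply the row bound of (3.3) to the constant part and the column bound to the summable part:

$$\begin{aligned}
\mathbb E\sum_k\sigma\cosh(\theta_k)\,\Delta_k^2
&\le\eta^2\sum_{i,k}\frac{P_{ik}^2}{p_i}\Big(\frac32g_i^2+c_k\Big)\\
&\le\eta^2K\Big(\frac32\sum_ig_i^2+\sum_kc_k\Big)
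\le\eta\gamma\big(5f(y)+3f(0)\big).
\end{aligned} \tag{3.11}$$

*Summing the steps.* Let $\bar f:=\frac1m\sum_{t=1}^m\mathbb Ef(y^t)$, where the expectation is over the first $m$ draws. Adding (3.9)–(3.11) over $t$ and using (3.8), we obtain

$$-8\Lambda f(0)\le\eta m\big(f(u)-\bar f+5\gamma\bar f+3\gamma f(0)\big).$$

Since $\eta m\ge\Lambda/\gamma$ and $f(u)\le f(0)$, this gives $(1-5\gamma)(\bar f-f(u))\le16\gamma f(0)$. As $\gamma\le1/25$, it follows that $\bar f\le f(u)+20\gamma f(0)$.

By convexity, the conditional expectation of $f(\bar y)$ is at most $\bar f$. Averaging over the last $m$ draws and applying (3.7) gives $\mathbb Ef(\bar y)\le f(y_*)+21\gamma f(0)$, and $21\gamma\le\delta$. □

### 3.3 Starting point, algorithm, and restarts

Repeating Lemma 3.3 reduces the effect of the starting loss geometrically. A polynomial approximation is therefore a sufficient start.

**Lemma 3.4 (Interpolation start).** *Let $I$ be a set of $r$ rows maximizing $|\det A_I|$, and let $x_0:=A_I^{-1}b_I$. Then $F_b(x_0)\le n^2F_*$.*

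*Proof.* By Cramer's rule, $a_i=\sum_{k\in I}\lambda_{ik}a_k$ with $|\lambda_{ik}|\le1$. Let $x_*$ minimize $F_b$, and put $v:=Ax_*-b$. The residual of $x_0$ vanishes on $I$. For $i\notin I$,

$$|a_i^{\mathsf T}x_0-b_i|=\Big|v_i-\sum_{k\in I}\lambda_{ik}v_k\Big|\le\|v\|_1.$$

By (3.2), each row has loss at most $H(\|v\|_1)\le n\Phi(v)=nF_*$. □

**The nonadaptive algorithm.**

1. Compute $p$ and $I$ from $A$. Set $J:=2L$, $\delta_1=\dots=\delta_J:=1/2$, and $\delta_{J+1}:=\varepsilon/300$.

2. Independently draw the indices for $J+1$ rounds with these accuracies. Read $b$ on these indices and on $I$.

3. Form $x_0$ as in Lemma 3.4. For $j=1,\dots,J+1$, run round $j$ on $z:=b-Ax_{j-1}$. From its output $\bar y\in Y$, define $x_j$ by $Ax_j=Ax_{j-1}+\bar y$.

4. Return $\widehat x:=x_{J+1}$.

*Proof of Theorem 2.1.* All queries are chosen before any label is read, and each needed entry $z_i$ is computable from $b_i$. The number of distinct queries is at most $n$. It is also at most

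$$r+O(JK\Lambda+K\Lambda/\varepsilon^2)=O\big(r\log^4(2n)+r\varepsilon^{-2}\log^3(2n)\big).$$

In round $j$ we have $f(0)=F_b(x_{j-1})$, $f(y_*)=F_*$, and $f(\bar y)=F_b(x_j)$. The indices of this round are independent of $x_{j-1}$, so Lemma 3.3 gives

$$\mathbb EF_b(x_j)\le F_*+\delta_j\,\mathbb EF_b(x_{j-1}).$$

With Lemma 3.4, the first $J$ rounds yield $\mathbb EF_b(x_J)\le2F_*+2^{-J}n^2F_*\le3F_*$. The last round then yields

$$\mathbb E\big[F_b(\widehat x)-F_*\big]\le\varepsilon F_*/100.$$

The quantity in brackets is nonnegative. If $F_*=0$, it vanishes almost surely. Otherwise Markov's inequality shows that $F_b(\widehat x)\le(1+\varepsilon)F_*$ with probability at least $0.99$. This implies (2.1). □

## 4 Matching lower bound from fair coins

One construction covers all pool sizes, including blocks of length one.

*Proof of Theorem 2.2.* Put

$$N:=\big\lfloor\min\{n/r,\,(100\varepsilon)^{-2}\}\big\rfloor\ge1.$$

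For $j=1,\dots,r$, let block $j$ of $A$ consist of $N$ copies of the row $e_j^{\mathsf T}$. The other $n-rN$ rows are zero and have label zero. Give each nonzero row $i$ the label $2s_i$, where the $s_i$ are independent uniform signs. Expectations below are over the signs and the algorithm's seed. We may assume $\mathbb EQ<\infty$, so the algorithm returns almost surely.

Let $S_j$ be the sum of the signs in block $j$, and let $W:=\sum_j|S_j|$. We have $\mathbb ES_j^2=N$ and $\mathbb ES_j^4\le3N^2$. Hölder's inequality gives $\mathbb E|S_j|\ge(\mathbb ES_j^2)^{3/2}/(\mathbb ES_j^4)^{1/2}$, and Cauchy–Schwarz gives $W^2\le r\sum_jS_j^2$. Hence

$$\mathbb EW\ge r\sqrt{N/3},\qquad \mathbb EW^2\le r^2N. \tag{4.1}$$

*Success requires correlation with the labels.* For $s=\pm1$, write $H(t-2s)=\alpha(t)-s\beta(t)$, where

$$\alpha(t):=\frac{H(t+2)+H(t-2)}2,\qquad \beta(t):=\frac{H(t+2)-H(t-2)}2.$$

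By (3.1), $\alpha\ge3/2$ and $|\beta|\le2$. Also $\alpha(\pm1)=3/2$ and $\beta(\pm1)=\pm1$. Put $G:=\sum_jS_j\beta(\widehat x_j)$. Then

$$F_b(\widehat x)\ge\tfrac32rN-G,\qquad F_*\le\tfrac32rN-W,$$

where the second bound comes from taking $x_j$ to be a majority sign of block $j$. On success, therefore,

$$W-G\le F_b(\widehat x)-F_*\le3\varepsilon F_*\le\tfrac92\varepsilon rN\le0.045\,r\sqrt N.$$

On failure we still have $W-G\le3W$. Failure has probability at most $0.01$, so Cauchy–Schwarz and (4.1) give $\mathbb E[W\mathbf 1_{\rm fail}]\le0.1\,r\sqrt N$. Thus

$$\mathbb EG\ge\big(3^{-1/2}-0.045-0.3\big)r\sqrt N\ge r\sqrt N/5. \tag{4.2}$$

*Correlation requires queries.* Let $Q_j$ be the number of signs read in block $j$, and let $T_j$ be their sum. Given the seed and the answers received so far, the unread signs remain independent and uniform. This has two consequences.

First, the unread signs contribute zero to $\mathbb EG$. Second, $T_j$ is the final value of a martingale with at most $n$ steps. Its increment is a fair sign when a new label of block $j$ is read, and zero otherwise. Hence $\mathbb ET_j^2=\mathbb EQ_j$, and

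$$\mathbb EG=\sum_j\mathbb E\big[T_j\beta(\widehat x_j)\big]\le2\sum_j\sqrt{\mathbb EQ_j}\le2\sqrt{r\,\mathbb EQ}. \tag{4.3}$$

Comparing (4.2) with (4.3), and using $\lfloor a\rfloor\ge a/2$ for $a\ge1$, we obtain

$$\mathbb EQ\ge\frac{rN}{100}\ge\frac1{200}\min\Big\{n,\frac{r}{10^4\varepsilon^2}\Big\}.$$

Some fixed choice of the signs has at least this expected cost. □

## 5 Related work and limitations

**Active regression.** The rate $\widetilde\Theta(\min\{n,r/\varepsilon^2\})$ for the Huber loss is due to [12], which builds on [11]. The block design in Section 4 is the one used in [12], and biased-coin lower bounds for absolute loss appear in [3]. The proof in [12] treats short and long blocks separately and decodes hidden signs using rate–distortion and mutual-information bounds. We use instead the random-sign argument familiar from regret lower bounds [2].

**Row reweighting.** The loop in Lemma 3.1 is a variant of the coherence-reducing reweighting of Cohen, Lee, Musco, Musco, Peng, and Sidford [5], which caps the leverage $w_kq_{kk}$. We cap $w_k^2q_{kk}$, the quantity that $\ell_1$ Lewis weights equalize [6]. Combining logarithmically many scales of such weights into one distribution follows Jambulapati et al. [9]. They use their weights to bound covering numbers, whereas we need only the three inequalities (3.3).

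**Stochastic gradient methods.** Lemma 3.3 follows the standard potential analysis of stochastic mirror descent [13]. Up to a constant, $\Psi$ is the conjugate of the hyperbolic entropy of Ghai, Hazan, and Singer [8], a relative of the exponentiated-gradient method of Kivinen and Warmuth [10]. Bounding squared gradients by the loss [15], restarting, and maximum-determinant bases [1] are also standard.

Preconditioned stochastic gradient descent was applied to $\ell_1$ regression by Yang, Chow, Ré, and Mahoney [16] and by Durfee, Lai, and Sawlani [7]. The latter precondition the augmented matrix $[A\ b]$, which requires the labels, and their basic method takes $O(d^2/\varepsilon^2)$ Euclidean steps. What we add is the pairing of the row and column bounds (3.3) with the hyperbolic potential in (3.11). This makes the variance nearly linear in the rank under a distribution that depends only on $A$.

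**Limitations.** Our algorithm differs from that of [12], since it averages iterates where that one minimizes a sampled objective. We do not reprove the uniform transfer lemma of [12], and we obtain no sparsifier. Neither is needed for the label-complexity theorems. Each descent step solves a smooth convex problem exactly, as the model allows, and we make no claim about running time. A polylogarithmic gap between the two bounds remains.
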